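# Pixel-wise Smoothing Is Optimal among Single-Image Certified Defenses against Camera Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel-wise smoothing certifies a classifier against camera motion without moving the camera at test time. It has been analyzed along one axis, where it already uses thousands of projected frames, and it is natural to hope that a better smoothing would be much cheaper. We determine the optimal worst-case cost up to constants. Consider $w\times w$ z-buffered images, noise level $\sigma$, and motion of small radius $b$ along any $k\le6$ axes. On a simple random point cloud, pixel-wise Gaussian smoothing with well-chosen frames needs $O((bw^3/\sigma^2)^k)$ classifier calls. We prove a matching lower bound for every black-box defense that predicts from a single image and preserves comparable contrast. The bound holds even if the certifier knows the entire point cloud and the deployed classifier knows its exact pose. In particular, the cost of six-axis certification grows as $w^{18}$, while a classifier allowed to move the camera can be certified with four calls.

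## 1 INTRODUCTION

The camera on a robot or a vehicle is never exactly at its nominal pose, so a perception model should keep its prediction over a neighborhood of poses. Randomized smoothing (Cohen et al., 2019) is a convenient way to prove this, since it only needs to evaluate the model.

Camera motion smoothing (CMS; Hu et al., 2022) takes a vote over random poses, which requires shaking the camera or rendering a known scene. Pixel-wise smoothing (PwS; Hu et al., 2024) instead adds Gaussian noise to the one captured image. Its certificate checks a finite set of projected frames and bounds the distance from every other view to that set. Hu et al. (2024) report about 3,000 to 6,500 frames for one axis, and remark that their classifier is also defined for six axes.

However, they give no multi-axis certificate and no lower bound. Counting the frames needed by Gaussian noise would settle only part of the matter. One could switch to random warps, correlated or input-dependent noise, or a latent space. One could also undo the motion using a pose sensor, or abandon majority voting.

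We therefore bound all these options at once. The argument rests on one constraint: *two scenes that share a view cannot be certified with different labels*. This forces the certifiers of the two scenes to query the classifier at common inputs, although neither knows which view is shared. Occlusion makes this as hard as extracting a long common string from two noisy copies of an image. The contributions are as follows.

- We extend PwS to any $k$ axes and any point cloud. With $E$ visibility events, $O((1+E/\sigma^2)^k)$ frames and classifier calls suffice.
- We prove a matching lower bound for all black-box single-image defenses. It is tight simultaneously in resolution, radius and contrast, for each of the 63 choices of axes, with no logarithmic loss.
- We show that a defense using a fraction $\epsilon$ of the optimal budget handles only an $O(\sqrt\epsilon)$ fraction of the random scenes.

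## 2 RELATED WORK

**Limits of Provable Defenses.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) limit the $\ell_p$ radii that smoothing can certify. Súkeník et al. (2022) limit input-dependent Gaussian smoothing. Ashtiani et al. (2020) study the query complexity of certifying a given black-box classifier. In our model the defense may first replace that classifier by any other, and need not use smoothing at all.

**Certification against Semantic Transformations.** The frame-covering certificate comes from Li et al. (2021), and its one-axis version for z-buffering (Hu et al., 2024) is the closest work to ours. Other methods randomize warps, surrogate transformations or local data directions (Fischer et al., 2020; Hao et al., 2022; Niazi et al., 2026). Durand et al. (2026) verify camera motion for planar scenes with access to the network weights, which is outside our model. We know of no earlier published lower bound covering all single-image defenses against camera motion, even along one axis.

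**Tools from Geometry and Boolean Analysis.** Wakin et al. (2005) studied the non-differentiability of image manifolds with moving edges. Our upper bound applies the packing lemma of Haussler (1995). The use of hypercontractivity to limit agreement between noisy copies of a string is due to earlier work, notably Ahlswede and Gács (1976) and Bogdanov and Mossel (2011). Motwani et al. (2007) use it similarly for hashing. What we add is the reduction from certification to such an agreement problem and the analysis of camera motion as an erasure channel.

## 3 BACKGROUND AND PROBLEM FORMULATION

### 3.1 3D-2D Projective Transformation

We use the projection of Hu et al. (2024) with a fixed field of view. Images have $d=w^2$ pixels and one channel, with intensities rescaled to $[-1,1]$. Pixel $j\in\{0,\dots,w-1\}^2$ is the square $\square_j=j+[0,1)^2$.

A pose is $\alpha=(\theta,\tau)\in\mathbb R^6$, with rotation $\mathbf R=\exp(\theta^\wedge)$ and translation $\tau$. Fix any $k\ge1$ of the six coordinates and a radius $b\le1$. The motion space $\mathcal S$ consists of the poses with these coordinates in $[-b,b]$ and the others zero.

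**Definition 3.1** (z-buffered projection). For a point $P$, write $(X,Y,Z)=\mathbf R^{-1}(P-\tau)$. Its depth is $Z$ and its image position is
$$\rho(P,\alpha)=w\,(X/Z+1/2,\;Y/Z+1/2).$$
A *scene* $V$ is a finite set of colored points whose depths are positive throughout $\mathcal S$. In the *view* $O(V,\alpha)$, each pixel takes the color of the least-depth point projecting into it. Ties are broken by a fixed order on positions, and empty pixels are $0$. The assignment of points to pixels is the *visibility map* at $\alpha$.

The letters $c,C$ denote positive absolute constants that may change between lines. All maps are assumed measurable.

### 3.2 Threat Model and Certification Goal

A base classifier $h$ maps an input space $\mathcal W$ to a finite label set containing $0$ and $1$. Usually $\mathcal W=\mathbb R^d$, but a latent space is allowed.

**Definition 3.2** (Single-image defense). A defense assigns to every $h$ a deployed classifier $g_h(\alpha,x)$, an arbitrary function of the pose and the image. It also has a randomized certifier, which receives a scene $V$ and a label $y$, makes at most $Q$ adaptive calls to $h$, and accepts or rejects. The certification goal is
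$$g_h(\alpha,O(V,\alpha))=y\qquad\text{for all }\alpha\in\mathcal S.\tag{1}$$
The defense is *sound* if, for all $h,V,y$ violating (1), it accepts with probability at most $0.1$.

A defense that always rejects is sound, so some acceptance must be required. We require it only for extremely stable base classifiers.

**Definition 3.3** (Resemblance and handling). Fix a contrast level $\gamma>0$ and any *decoders* $\psi_1,\dots,\psi_L:\mathcal W\to[-1,1]^d$. An input $z$ *resembles* an image $x$ if
$$\langle\psi_\ell(z),x\rangle\ge\gamma\|x\|_2^2\quad\text{for some }\ell .$$
A defense *handles* $V$ if, for every $y$, it accepts with probability at least $0.9$ whenever $h$ equals $y$ on **every** input resembling **any** view of $V$.

**Remark 3.4.** The basic decoder is coordinate-wise clipping to $[-1,1]$. The list may also contain denoisers, latent decoders, and inverses of many warps or crops. Any smoothing whose samples can be decoded to a $\gamma$ fraction of the original contrast then sees a unanimous vote under the hypothesis on $h$. The strength of this hypothesis strengthens the lower bound. The upper bound will need only an ordinary confidence margin.

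## 4 OPTIMAL COST OF CERTIFICATION

### 4.1 Upper Bound: Certification via Pixel-wise Smoothing with Multi-Axis Motion

Let $q(y\mid x)=\Pr[h(x+\varepsilon)=y]$ with $\varepsilon\sim\mathcal N(0,\sigma^2\mathbb I_d)$. The PwS classifier is $g_h(x)=\arg\max_yq(y\mid x)$, which ignores the pose. The *projection error* of frames at $\alpha_1,\dots,\alpha_N\in\mathcal S$ is
$$\max_{\alpha\in\mathcal S}\min_i\|O(V,\alpha)-O(V,\alpha_i)\|_2 .$$
We control it by counting the ways a visibility map can change.

**Definition 4.1** (Visibility events). An *event* of $V$ is a predicate of one of the following kinds that is not constant on $\mathcal S$:

- $\rho_i(P,\alpha)\ge r$, for a point $P$, a coordinate $i\in\{1,2\}$ and $r\in\{0,\dots,w\}$;
- the depth order of two points that share a pixel at some pose in $\mathcal S$.

Let $E$ be the number of events.

**Lemma 4.2** (Frames for multi-axis motion). *Every scene has at most $C(1+E)^k$ visibility maps. For every $\sigma>0$, some $C(1+E/\sigma^2)^k$ frames have projection error at most $\sigma$.*

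A sequential test turns these frames into a certificate at a constant average number of calls per frame. Both proofs are in Appendix B.

**Theorem 4.3** (Certification with multi-axis frames). *For every $N$ and $\sigma$, the PwS classifier has a sound certifier with $500N$ calls and the following properties. Suppose $V$ admits $N$ frames with projection error at most $\sigma$.*

1. *The certifier accepts with probability at least $0.9$ whenever $q(y\mid O(V,\alpha))\ge0.95$ for all $\alpha\in\mathcal S$.*
2. *If $\gamma\le1/5$, $\sigma=1/(10\gamma)$, clipping is a decoder, and all views have norm at least $3/\gamma$, then the defense handles $V$.*

**Remark 4.4.** We do not use Lemma 4.4 of Hu et al. (2024), whose proof implicitly needs each point to be visible in a pixel on a connected set of poses. For example, let a far point stay in a pixel for $\alpha\in[-2,2]$, in suitable units. Let two near points of another color cover it on $(-1.1,-0.1]$ and $(0.1,1.1]$. That lemma allows a step of $1$, but frames at $\pm1/2$ miss the color seen at $0$.

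### 4.2 Layered Scene: Camera Motion as an Erasure Channel

The hard scene consists of two sheets of scattered points in front of a wall.

**Definition 4.5** (Layered scene). For $a=1,2,3$, let $\Pi_a=[-a,a]^2\times\{a\}$. Place independent Poisson processes of intensity $w^2$ on $\Pi_1$ and $\Pi_2$. On $\Pi_3$, place a square lattice of spacing $1/w$, called the *wall*. Color all points independently and uniformly from $\{\pm1\}$.

From now on $V$ is this random scene and $x_\alpha=O(V,\alpha)$. The defense and the decoders are fixed before $V$ is drawn. For a sufficiently small absolute constant $c_0$, we assume
$$w^{-1/3}\le\gamma\le\tfrac15,\qquad \tfrac1w\le b\le c_0\gamma^2,\qquad \ln L\le c_0\gamma^2d.\tag{2}$$
For fixed $\gamma$, this allows every radius from about one pixel to a constant, and exponentially many decoders. It also forces $w\ge1/c_0$.

The wall meets every pixel at every pose. Hence each $x_\alpha$ is uniform on $\{\pm1\}^d$ and independent of the point positions.

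Given poses $\alpha,\beta$, call a pixel *lost* if the point it shows at $\alpha$ is visible nowhere at $\beta$. No warp can recover such a pixel. Losses are rarer near the point where the motion axis meets the image, so we group pixels by their loss rate.

**Lemma 4.6** (Loss of visible points). *Assume (2), and let $t=\|\alpha-\beta\|_\infty>0$. There is a deterministic partition of the pixels into $J_*,J_0,\dots,J_{w-1}$ with*
$$|J_*|\le\gamma d/8,\qquad |J_i|\le16\cdot4^{-i}d,$$
*such that every $S\subseteq J_i$ satisfies*
$$\Pr[\text{no pixel of }S\text{ is lost}]\le\exp\!\big(-c\,2^{-i}\min\{wt,\gamma^2\}\,|S|\big).$$

A *pattern* $\zeta$ is a list of $L$ vectors in $[-1,1]^d$. It *matches* $V$ if $\langle\zeta_\ell,x_{\alpha'}\rangle\ge\gamma d/2$ for some $\ell$ and some $\alpha'\in\mathcal S$. Put $H=2^{-17}\gamma^2d$ and
$$A_{\zeta,\alpha}=\{x:\ \Pr[\zeta\text{ matches }V\mid x_\alpha=x]>e^{-H}\}.$$
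Functions supported on this set decorrelate under a motion of order $1/(\gamma^2w^3)$. Norms of functions on $\{\pm1\}^d$ are $L^2$ norms for the uniform measure.

**Lemma 4.7** (Decorrelation of views). *Assume (2). If $f$ is supported on $A_{\zeta,\alpha}$ and $f'$ is arbitrary, then*
$$|\mathbb E\,f(x_\alpha)f'(x_\beta)|\le\lambda(\|\alpha-\beta\|_\infty)\,\|f\|\,\|f'\|,$$
*where*
$$\lambda(t)=\sum_{i\ge0}\exp\!\big(-c\,2^{i/2}\gamma^2d\,\min\{wt,\gamma^2\}\big).$$

Appendix C proves both lemmas.

### 4.3 Lower Bound: Certification via Any Single-Image Defense

Draw a uniform pose and two layered scenes that have the same view there. Soundness forces the query distributions of their certifiers to overlap. Lemma 4.7 limits each query's expected contribution to this overlap to $O((\gamma^2bw^3)^{-k})$. This gives the main result, proved with the next theorem in Appendix D.

**Theorem 4.8** (Lower bound for all single-image defenses). *Assume (2). If a sound single-image defense with $Q$ calls handles the layered scene with probability $\kappa$, then*
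$$Q\ \ge\ c\,\kappa^2\,(\gamma^2bw^3)^k .$$

**Theorem 4.9** (Optimality of pixel-wise smoothing). *Assume (2), let $\mathcal W=\mathbb R^d$, and let clipping be a decoder. Put $\sigma=1/(10\gamma)$ and $N^*=(bw^3/\sigma^2)^k$.*

1. *The least number of calls with which a sound single-image defense handles the layered scene with probability at least $0.99$ is $\Theta(N^*)$. Pixel-wise Gaussian smoothing attains this order.*
2. *With probability at least $0.98$, the least number of frames with projection error at most $\sigma$ lies between $cN^*$ and $CN^*$.*

## 5 COMPARISONS

The results answer two questions about improving PwS. How much can be saved while predicting from one image? Which assumptions must be dropped to save more? The comparisons below are mathematical, and we report no experiments.

### 5.1 The Trade-off of Certified Fraction and Efficiency

On the layered scene, a different noise, a denoiser or pose compensation saves at most a constant factor at a given contrast level.

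| Motion | Optimal number of calls | Effect of doubling $w$ on $N^*$ |
|---|---|---|
| Any one axis | $\Theta(bw^3/\sigma^2)$ | $\times2^3$ |
| All rotations, or all translations | $\Theta(b^3w^9/\sigma^6)$ | $\times2^9$ |
| All six axes | $\Theta(b^6w^{18}/\sigma^{12})$ | $\times2^{18}$ |

Settling for a constant fraction of the scenes does not change these orders, since Theorem 4.8 gives $\kappa\le C\sqrt{Q/N^*}$.

### 5.2 Influence of the Assumptions

**Moving the camera.** Suppose the deployed classifier may take a majority vote of $h$ over uniform poses in $\mathcal S$, in the spirit of CMS. The certifier samples four views and accepts if all have label $y$. A false claim passes with probability at most $1/16$, and every scene is handled when clipping is a decoder. Avoiding camera shaking therefore costs a factor of order $N^*$.

**Number of decoders.** The limit on $\ln L$ in (2) has the right order. A random sign vector has inner product at least $\gamma d$ with a given sign image with probability at least $e^{-C\gamma^2d}$. By a union bound, some list of $\lceil d\,e^{C\gamma^2d}\rceil$ constant decoders makes every input resemble every sign image. The classifier $g_h\equiv h(0)$ then handles the layered scene with one call.

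## 6 CONCLUSION AND LIMITATIONS

With suitable frames, pixel-wise Gaussian smoothing has optimal cost on the layered scene among black-box single-image defenses. Its $k$-axis cost is of the order of the $k$-th power of its one-axis cost. Any general improvement must therefore use something outside this model.

The constants are not optimized, so the theorems describe scaling and give no numerical bound for an existing dataset. The hard scene has pixel-scale random texture, and smooth scenes may be cheaper. The lower bound does not cover certifiers that read network weights, anti-aliased rendering, or deployed classifiers that receive depth or several frames. The upper bound uses the entire point cloud and does not count the time spent selecting frames.

## A Preliminary Theorems

Besides Hoeffding's inequality and elementary martingale facts, we use four known results.

**Theorem A.1** (Sign patterns; Pollack and Roy, 1993). *Any $m\ge1$ real polynomials of degree at most $3$ in $k\le6$ variables realize at most $Cm^k$ sign vectors in $\{-,0,+\}^m$.*

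**Theorem A.2** (Packing; Haussler, 1995, in the form of Matoušek, 1999, Section 5.3). *Let $k>1$. Suppose a family in $\{0,1\}^E$ has at most $C'm^k$ restrictions to any $m\ge1$ coordinates. For an integer $1\le r\le E$, every subfamily with pairwise Hamming distances greater than $r$ has size $O((E/r)^k)$. The constant depends only on $C'$ and $k$.*

**Theorem A.3** (Gaussian shift; Cohen et al., 2019). *If $\Pr[x+\varepsilon\in B]\ge1/2$ and $\|x-x'\|_2\le\sigma$, then $\Pr[x'+\varepsilon\in B]\ge\Phi(-1)>0.158$, where $\Phi$ is the standard normal distribution function.*

**Theorem A.4** (Hypercontractivity; O'Donnell, 2014, Chapter 9). *For $f:\{\pm1\}^n\to\mathbb R$ with Fourier coefficients $\hat f(S)$ and $0\le\varrho\le1$, we have $\sum_S\varrho^{|S|}\hat f(S)^2\le\|f\|_{1+\varrho}^2$.*

If $f$ is supported on a set of density $\mu$, Hölder's inequality bounds the right side by $\mu^{(1-\varrho)/(1+\varrho)}\|f\|^2$. Take $\varrho=e^{-p}$ with $0<p\le1$. Since $\tanh(p/2)\ge p/3$,
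$$\sum_Se^{-p|S|}\hat f(S)^2\le\mu^{p/3}\|f\|^2.\tag{3}$$

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 4.2: Frames for multi-axis motion

The Cayley vector $\omega=\tan(\|\theta\|_2/2)\,\theta/\|\theta\|_2$ lies in the same coordinate subspace as $\theta$. The entries of $(1+\|\omega\|_2^2)\mathbf R$ are quadratic in $\omega$. Since depths are positive, every event is a sign condition on a polynomial of degree at most $3$ in $k$ variables. By Theorem A.1, any $m\ge1$ events take at most $Cm^k$ joint values.

Suppose two poses disagree on at most $r$ events. If a pixel shows different points at these poses, then either a point entered or left it, or two of its points changed depth order. A point that changes pixels alters one of its own events and affects at most two pixels. A reordered pair accounts for at most one pixel.

The two visibility maps therefore differ in at most $2r$ pixels, and the views have squared distance at most $8r$. The case $r=0$ proves the first claim. It also proves the second when $\sigma^2<8$, by taking one frame per visibility map.

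Otherwise put $r=\lfloor\sigma^2/8\rfloor\ge\sigma^2/16$. Take a maximal set of poses that pairwise disagree on more than $r$ events. By maximality, its projection error is at most $\sigma$. If $r>E$, it has one element. For $r\le E$ and $k>1$, Theorem A.2 bounds its size by $C(E/r)^k$. For $k=1$, each event changes value at most six times along the axis, so the size is at most $1+6E/r$. ∎

### B.2 Proof of Theorem 4.3: Certification with multi-axis frames

The certifier selects $N$ frames with projection error at most $\sigma$, and rejects if none exist. It processes the frames in turn. At a frame $x$ it starts a score at $0$ and draws independent samples $x+\varepsilon$. It adds $1$ for each sample labeled $y$ and subtracts $9$ for each other sample. The frame passes when the score reaches $25$. The certifier accepts if all frames pass within $500N$ calls in total.

**Soundness.** If (1) fails, some view has $q(y\mid\cdot)\le1/2$. By Theorem A.3, its nearest frame has error probability at least $0.158$. Since
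$$0.842\cdot1.1+0.158\cdot1.1^{-9}<1,$$
the process $1.1^{\text{score}}$ is a nonnegative supermartingale at that frame. So the frame ever passes with probability at most $1.1^{-25}<0.1$.

**Part 1.** At every frame the score has drift at least $0.95-0.45=1/2$, and it cannot overshoot $25$. By optional stopping, a frame takes at most $50$ calls in expectation. By Markov's inequality, the budget suffices with probability at least $0.9$.

**Part 2.** The function $m(s)=\mathbb E\,\mathrm{clip}(s+\varepsilon_1)$ is odd. For $|s|\le1$,
$$m'(s)=\Pr[|s+\varepsilon_1|\le1]\ge\Phi(20\gamma)-\tfrac12\ge2\gamma,$$
where the last step uses concavity of $\Phi$ on $[0,4]$. Hence $\langle\mathrm{clip}(x+\varepsilon),x\rangle$ has mean at least $2\gamma\|x\|_2^2$.

By Hoeffding's inequality, $x+\varepsilon$ fails to resemble a view $x$ with probability at most $e^{-\gamma^2\|x\|_2^2/2}\le e^{-4.5}<0.05$. The hypothesis in Definition 3.3 therefore implies that of Part 1. ∎

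## C Proofs for the Layered Scene

### C.1 Proof of Lemma 4.6: Loss of visible points

Vector norms in this proof are maximum norms. The constants $C_1,c_2,c_3$ are chosen in this order, and $c_0$ is chosen last.

**Step 1: the motion field.** Use normalized image coordinates $\mathbf u=(u,v)=\rho/w-(1/2,1/2)$, and let $\mathbf u_j$ be the center of pixel $j$. For $\mathbf u\in[-1,1]^2$, let $G_{a,\alpha}(\mathbf u)$ be the normalized position at pose $\alpha$ of the point $a(u,v,1)\in\Pi_a$.

This map is smooth in $(\mathbf u,\alpha)$ and is the identity at $\alpha=0$. For small $c_0$ it is therefore $1.1$-bi-Lipschitz, with image containing $[-0.9,0.9]^2$. In particular, each pixel square in that region contains between $1$ and $C$ wall points. The three layers also keep their depth order throughout $\mathcal S$.

On $[-1/2,1/2]^2$, define the displacement $F_a=G_{a,\beta}\circ G_{a,\alpha}^{-1}-\mathrm{id}$. In this proof, write $\beta-\alpha=(\theta,\tau)$. The displacement is smooth in $(\mathbf u,\alpha,\beta)$ and vanishes when $\alpha=\beta$. Taylor's theorem gives
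$$F_a=T_\tau/a+\Omega_\theta+O(bt),\tag{4}$$
where the error bound also holds for first derivatives in $\mathbf u$. The leading terms form the classical motion field (Longuet-Higgins and Prazdny, 1980), obtained from $\dot P=-\tau-\theta\times P$:
$$T_\xi=(u\xi_3-\xi_1,\ v\xi_3-\xi_2),$$
$$\Omega_\theta=\big(\theta_1uv-\theta_2(1+u^2)+\theta_3v,\ \ \theta_1(1+v^2)-\theta_2uv-\theta_3u\big).$$
Direct multiplication shows that
$$\Omega_\theta=\begin{pmatrix}-uv&1+u^2\\-1-v^2&uv\end{pmatrix}T_\theta .$$
This matrix has bounded entries and determinant $1+u^2+v^2$, so $\|\Omega_\theta\|\ge c\|T_\theta\|$.

**Step 2: a local event that loses a pixel.** Define the mismatch
$$m_j=\min_{e\in\mathbb Z^2}\ \max_{a\in\{1,2\}}\|wF_a(\mathbf u_j)-e\|.$$
Let $B_j$ be the wall point that pixel $j$ would show at $\alpha$ without the two front layers. Let $j'=\lfloor\rho(B_j,\beta)\rfloor$, which may lie just outside the image. Both are deterministic.

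Let $U_j\subset\Pi_1\cup\Pi_2$ be the region projecting into $\square_j$ at $\alpha$. Let $U_j'\subset\Pi_1\cup\Pi_2$ be the region projecting into $\square_{j'}$ at $\beta$. Let $\mathcal D_j$ be the event that $U_j$ contains no Poisson point and $U_j'\setminus U_j$ contains at least one. On $\mathcal D_j$, pixel $j$ shows $B_j$ at $\alpha$, and $B_j$ is invisible at $\beta$. So $j$ is lost.

The derivative of $F_a$ is $O(t)$. Hence at $\beta$ the set $U_j\cap\Pi_a$ projects into
$$\square_j+wF_a(\mathbf u_j)+[-C_1t,C_1t]^2 .$$
Choose $a$ with $\|wF_a(\mathbf u_j)-(j'-j)\|\ge m_j$. If $m_j>C_1t$, the displayed set misses a strip of $\square_{j'}$ of width $\min\{1,m_j-C_1t\}$. The Poisson mass of $U_j$ is at most $C$, and disjoint regions are independent. Therefore
$$\Pr[\mathcal D_j]\ge c\min\{1,\ m_j-C_1t\}.\tag{5}$$

On each layer, the regions of distinct pixels at one pose are disjoint, with diameter at most $C/w$ and area at least $c/w^2$. Each $j'$ arises from at most $C$ pixels $j$, because the points $B_j$ are distinct. Thus each set $U_j\cup U_j'$ meets at most $C$ others.

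Every pixel set $S$ consequently contains at least $c|S|$ pixels whose events $\mathcal D_j$ are mutually independent. By (5), it suffices to find a partition of the required sizes with
$$m_j-C_1t\ge c\,2^{-i}\min\{wt,\gamma^2\}\qquad(j\in J_i).\tag{6}$$

**Step 3: pixels near the motion axis.** Choose $\xi\in\{\theta,\tau\}$ with $\|\xi\|=t$, and put $r_j=\|T_\xi(\mathbf u_j)\|/t$. We claim that
$$\#\{j:r_j\le s\}\le16s^2d\qquad(s\ge1/w).\tag{7}$$
This is trivial for $s>1/4$. If $s\le1/4$ and some $r_j\le s$, then $|\xi_1|,|\xi_2|\le3t/4$, so $|\xi_3|=t$. All the centers in question then lie in a square of side $2s$. This square contains at most $(2sw+1)^2\le9s^2d$ centers, proving (7).

In particular, $K=\{j:r_j\le\sqrt\gamma/12\}$ has at most $\gamma d/9$ elements.

**Step 4: motion below one pixel.** Choose $c_2$ so that $t\le c_2/w$ implies $\|wF_a\|\le1/2$ everywhere. For such $t$, the minimum defining $m_j$ is attained at $e=0$. By (4),
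$$T_\tau=2(F_1-F_2)+O(bt),\qquad\Omega_\theta=2F_2-F_1+O(bt).$$
Using $wb\ge1$ and $b\le c_0\gamma^2$, we obtain for $j\notin K$
$$m_j-C_1t\ge wt\,(c\,r_j-Cb)\ge c\,wt\,r_j .$$
Take $J_*=K$, $J_0=\{j:r_j>1/2\}$, and
$$J_i=\{j\notin K:\ 2^{-i-1}<r_j\le2^{-i}\}\qquad(i\ge1).$$
A nonempty class has $2^{-i}\ge\sqrt\gamma/12\ge1/w$. Thus $i<w$, the size bounds follow from (7), and (6) holds.

**Step 5: larger motion.** Let $t>c_2/w$ and $\eta=c_3\gamma^2$. We show that $m_j\ge\eta$ outside a set $J_*$ of at most $\gamma d/8$ pixels. Since $C_1t\le2C_1b\le\eta/2$, placing all other pixels in $J_0$ then gives (6).

*Case 1: $\|\tau\|=t$.* Take $\xi=\tau$ and $J_*=K$. For $j\notin K$, parallax between the two front layers gives
$$2m_j\ge w\|F_1(\mathbf u_j)-F_2(\mathbf u_j)\|\ge wt\,(r_j/2-Cb)\ge c_2\sqrt\gamma/48\ge2\eta .$$

*Case 2: $\|\theta\|=t$.* By (4), the two components of $F_1$ satisfy
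$$\partial_v(F_1)_1=\theta_1u+\theta_3+O(bt),\qquad\partial_u(F_1)_2=-\theta_2v-\theta_3+O(bt).$$
Assume $\max\{|\theta_1|,|\theta_3|\}=t$. Otherwise, apply the same argument to rows using the second formula.

Call a column *bad* if $s=|\theta_1u+\theta_3|$ is less than $\gamma t/64$. If a bad column exists, then $|\theta_3|<t$, so $|\theta_1|=t$. There are therefore at most $\gamma w/32+1\le\gamma w/16$ bad columns.

Along any other column, the numbers $w(F_1)_1(\mathbf u_j)$ are monotone, with steps of size between $s/2$ and $2s$. They come within $\eta$ of at most $2sw+2$ integers, and at most $4\eta/s+1$ times for each. The fraction of the column with $m_j<\eta$ is thus at most
$$8\eta+2s+\frac{8\eta}{sw}+\frac2w\ \le\ 8\eta+8b+\frac{512\eta}{c_2\gamma}\ \le\ \frac\gamma{16}.$$
Here we used $s\le3b$ and $sw\ge c_2\gamma/64$, and took $c_3$ and $c_0$ small. These pixels and the bad columns form the required $J_*$. ∎

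### C.2 Proof of Lemma 4.7: Decorrelation of views

Since $\lambda(0)=\infty$, assume $\alpha\ne\beta$, and take the partition from Lemma 4.6. Write $\mathbb P$ for the set of point positions and $\chi_P$ for the color of $P$.

Let $M$ be the number of visibility maps of $V$, which depends only on $\mathbb P$. With $n=|\mathbb P|$ we have $E\le2(w+1)n+n^2$. Lemma 4.2 and the moments of the Poisson distribution give $\mathbb EM\le w^C$. Since $\gamma^2d\ge w^{4/3}$, assumption (2) yields
$$2wL\,\mathbb EM\le e^H.\tag{8}$$

**Step 1: covering $A_{\zeta,\alpha}$ by small sets.** Given $\mathbb P$, the inner products $\langle\zeta_\ell,x_{\alpha'}\rangle$ range over at most $LM$ sums $\sum_Pc_P\chi_P$. Each has at most $d$ nonzero coefficients, all fixed and in $[-1,1]$. Split each sum according to where its points are visible at $\alpha$, and define:

- $\mathcal E_\infty$: in some sum, the points invisible at $\alpha$ contribute at least $\gamma d/8$;
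- $\mathcal E_i$: in some sum, the points visible in $J_i$ at $\alpha$ contribute at least $2^{-i/4}\gamma d/32$.

The points visible in $J_*$ contribute at most $\gamma d/8$, and $\sum_{i\ge0}2^{-i/4}<8$. So if $\zeta$ matches $V$, one of these events occurs. Hoeffding's inequality and a union bound give
$$\Pr[\mathcal E_\infty]\le L\,\mathbb EM\,e^{-\gamma^2d/128}\le e^{-H}/2,$$
$$\Pr[\mathcal E_i]\le L\,\mathbb EM\,\exp(-4\cdot2^{3i/2}H).$$

The event $\mathcal E_\infty$ is independent of $x_\alpha$. Hence $A_{\zeta,\alpha}\subseteq\bigcup_{i<w}A_i$, where
$$A_i=\{x:\ \Pr[\mathcal E_i\mid x_\alpha=x]>e^{-H}/(2w)\}.$$
The event $\mathcal E_i$ is determined by $\mathbb P$ and the restriction of $x_\alpha$ to $J_i$, and $\mathbb P$ is independent of $x_\alpha$. So membership in $A_i$ depends only on the coordinates in $J_i$. By Markov's inequality and (8), the density of $A_i$ is at most
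$$\exp(2H-4\cdot2^{3i/2}H)\le\exp(-2^{3i/2}H).\tag{9}$$

**Step 2: erasing the lost pixels.** Write $f=\sum_if_i$, where the $f_i$ have disjoint supports and $f_i$ is supported on $A_i$. Let $\mathcal F$ be the sigma-field generated by $\mathbb P$ and the colors of all points except those shown at $\alpha$ in lost pixels. Then $x_\beta$ is $\mathcal F$-measurable.

Conditioning on $\mathcal F$ sends the character $\prod_{j\in S}(x_\alpha)_j$ to zero if $S$ contains a lost pixel, and leaves it unchanged otherwise. The characters are orthonormal given $\mathbb P$. Therefore
$$\begin{aligned}\mathbb E\big(\mathbb E[f_i(x_\alpha)\mid\mathcal F]\big)^2&=\sum_S\hat f_i(S)^2\,\Pr[\text{no pixel of }S\text{ is lost}]\\&\le\sum_S\hat f_i(S)^2e^{-p_i|S\cap J_i|},\end{aligned}$$
where $p_i=c\,2^{-i}\min\{wt,\gamma^2\}\le1$ comes from Lemma 4.6.

Apply (3) on $\{\pm1\}^{J_i}$ for each value of the other coordinates, and average. By (9), the last sum is at most $\exp(-2^{3i/2}Hp_i/3)\|f\|^2$. Taking square roots and summing over $i$ gives
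$$\big\|\mathbb E[f(x_\alpha)\mid\mathcal F]\big\|_{L^2}\le\lambda(t)\|f\|.$$
The Cauchy–Schwarz inequality with $f'(x_\beta)$ completes the proof. ∎

## D Proofs for the Lower Bound

### D.1 Proof of Theorem 4.8: Lower bound for all single-image defenses

**Step 1: finitely many kinds of query.** Assign to each $z\in\mathcal W$ the pattern obtained by rounding every coordinate of $\psi_1(z),\dots,\psi_L(z)$ toward zero to a multiple of $\gamma/2$. Only finitely many patterns occur. All views lie in $\{\pm1\}^d$, so if $z$ resembles a view of $V$, its pattern matches $V$.

Let $h_V$ equal $1$ on inputs whose pattern matches $V$, and $0$ elsewhere. Define two expected numbers of calls with pattern $\zeta$:

- $\mu_V(\zeta)$, when the certifier runs on $(V,1)$ with base classifier $h_V$;
- $\nu_V(\zeta)$, when it runs on $(V,0)$ with the constant base classifier $0$.

Each sums over $\zeta$ to at most $Q$. If $V$ is handled, both runs accept with probability at least $0.9$.

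**Step 2: a shared view forces shared queries.** Suppose $V$ and $V'$ are handled and $O(V,\alpha)=O(V',\alpha)=x$. We claim that
$$W(V,V'):=\sum_{\zeta\text{ matches }V}\min\{\mu_V(\zeta),\nu_{V'}(\zeta)\}\ \ge\ 0.8.\tag{10}$$
Let $h$ equal $1$ on inputs whose pattern $\zeta$ matches $V$ and satisfies $\mu_V(\zeta)\ge\nu_{V'}(\zeta)$. Let $h$ equal $0$ elsewhere.

Replacing the base classifier leaves a run unchanged unless the original run queries an input where the two classifiers differ. For the run on $(V,1)$ with $h_V$, the expected number of such queries is at most $W(V,V')$. The same holds for the run on $(V',0)$ with the constant $0$.

With the single base classifier $h$, the certifier therefore accepts each of $(V,1)$ and $(V',0)$ with probability at least $0.9-W(V,V')$. But $g_h(\alpha,x)$ cannot equal both $1$ and $0$. By soundness, one of these probabilities is at most $0.1$, which proves (10).

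**Step 3: two random scenes with a shared view.** Draw $\alpha\in\mathcal S$ and $x\in\{\pm1\}^d$ uniformly and independently. Then draw $V,V'$ independently from the layered scene conditioned on having view $x$ at $\alpha$.

Each has the unconditioned law as its marginal. By Jensen's inequality, both are handled with probability at least $\kappa^2$. Hence
$$\mathbb E\,W(V,V')\ge0.8\,\kappa^2.\tag{11}$$

**Step 4: shared queries are rare.** Fix $\zeta$. We split its contribution to $\mathbb EW$ according to whether $x\in A_{\zeta,\alpha}$.

When $x\notin A_{\zeta,\alpha}$, bound the minimum by $\nu_{V'}(\zeta)$. By conditional independence and the definition of $A_{\zeta,\alpha}$, this part contributes at most $e^{-H}\,\mathbb E\nu_V(\zeta)$.

For the other part, define an operator from $L^2$ functions of the scene to $L^2$ functions of $(\alpha,x)$:
$$(\mathcal K\varphi)(\alpha,x)=\mathbf 1[x\in A_{\zeta,\alpha}]\;\mathbb E[\varphi(V)\mid x_\alpha=x].$$
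Its adjoint is $(\mathcal K^*f)(V)=\mathbb E_\alpha f_\alpha(x_\alpha)$, where $f_\alpha=\mathbf 1_{A_{\zeta,\alpha}}f(\alpha,\cdot)$. Let $\alpha,\beta$ be independent uniform poses. Lemma 4.7 and the inequality $2\|f_\alpha\|\|f_\beta\|\le\|f_\alpha\|^2+\|f_\beta\|^2$ give
$$\|\mathcal K^*f\|^2\le\mathbb E_{\alpha,\beta}\big[\lambda(\|\alpha-\beta\|_\infty)\|f_\alpha\|\|f_\beta\|\big]\le\Lambda\|f\|^2,$$
where $\Lambda=\sup_\alpha\mathbb E_\beta\,\lambda(\|\alpha-\beta\|_\infty)$. So $\|\mathcal K\|^2\le\Lambda$.

Now bound the minimum by the geometric mean and use conditional independence. The part with $x\in A_{\zeta,\alpha}$ contributes at most
$$\Big\langle\mathcal K\sqrt{\mu_{(\cdot)}(\zeta)},\ \mathcal K\sqrt{\nu_{(\cdot)}(\zeta)}\Big\rangle\le\Lambda\sqrt{\mathbb E\mu_V(\zeta)\,\mathbb E\nu_V(\zeta)} .$$
Summing both parts over $\zeta$ and applying Cauchy–Schwarz yields
$$\mathbb E\,W(V,V')\le Q\,(e^{-H}+\Lambda).\tag{12}$$

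**Step 5: integrating over poses.** For $s>0$, we have $\int_{\mathbb R^k}e^{-s\|\Delta\|_\infty}\,d\Delta=2^kk!\,s^{-k}$. The volume of $\mathcal S$ is $(2b)^k$. Treating the two arguments of the minimum in $\lambda$ separately,
$$\Lambda\le\sum_{i\ge0}\frac{k!}{(c\,2^{i/2}\gamma^2w^3b)^k}+\sum_{i\ge0}\exp(-c\,2^{i/2}\gamma^4w^2).$$
The first sum is at most $C(\gamma^2bw^3)^{-k}$. Since $\gamma^4w^2\ge w^{2/3}$, the second sum and $e^{-H}$ are both at most $Cw^{-18}\le C(\gamma^2bw^3)^{-k}$. Combining (11) and (12) gives
$$0.8\,\kappa^2\le CQ\,(\gamma^2bw^3)^{-k}.\qquad∎$$

### D.2 Proof of Theorem 4.9: Optimality of pixel-wise smoothing

The layered scene has $O(w^2)$ points in expectation. Each moves by $O(wb)$ pixels over $\mathcal S$. Since $wb\ge1$, each has $O(wb)$ events of the first kind in Definition 4.1.

Points on different layers never change depth order. Two points on one layer can share a pixel only if they are within distance $C/w$, and the expected number of such pairs is $O(w^2)$. Hence $\mathbb EE\le Cbw^3$.

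Assumption (2) gives $N^*\ge1$. By Markov's inequality and Lemma 4.2, with probability at least $0.99$ some $CN^*$ frames have projection error at most $\sigma$. Every view has norm $w\ge3/\gamma$, so Theorem 4.3 handles all these scenes with $O(N^*)$ calls. Together with Theorem 4.8, this proves Part 1 and the upper bound in Part 2.

Finally, let $\kappa$ be the probability that $N$ frames suffice. The defense of Theorem 4.3 handles every such scene, so Theorem 4.8 gives $500N\ge c\kappa^2N^*$. If $N$ is at most a sufficiently small constant times $N^*$, then $\kappa\le0.01$. This proves the lower bound in Part 2. ∎
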